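# Convex Optimization with Nearly Linear Memory Needs Nearly Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods minimize a Lipschitz convex function in $d$ dimensions with $\tilde O(d)$ first-order queries, but they store about $d^2$ bits. Woodworth and Srebro asked how many queries are needed when the memory is nearly linear. The best known lower bounds are $\tilde\Omega(d^{8/5})$ for deterministic algorithms and $\tilde\Omega(d^{3/2})$ for randomized ones. We raise the bound to $\tilde\Omega(d^2)$ at quasi-polynomially small accuracy. More generally, $M$ bits of memory force $\tilde\Omega(d^4/M^2)$ queries for $M$ up to about $d^{4/3}$. The result covers every deterministic algorithm, and every randomized algorithm whose queries have finite descriptions of at most quasi-polynomial length. The proof hides a random quadratic form under multiscale noise. To read the form, an algorithm must first find directions in the kernel of a second random matrix.

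## 1 Introduction

Memory is one of the main reasons that large learning problems are solved with gradient methods. These methods keep only a few vectors, whereas the methods with the best query complexity keep a matrix. This paper studies how many additional queries the smaller memory must cost.

We consider the problem
$$\min_{\|x\|\le1}F(x),$$
where $F$ is convex and $1$-Lipschitz on the unit ball of $\mathbb R^d$. A query at $x$ returns $F(x)$ and a subgradient, both exactly. The goal is to find a point whose value is within $\epsilon$ of the minimum.

With unlimited memory the problem is well understood. At high accuracy, $\Theta(d\log(1/\epsilon))$ queries are necessary and sufficient (Nemirovski and Yudin, 1983). Cutting-plane methods attain this bound with $\tilde O(d^2)$ bits. Subgradient descent uses only $O(d\log(1/\epsilon))$ bits, but makes $O(\epsilon^{-2})$ queries. Recursive cutting-plane methods give intermediate tradeoffs (Blanchard et al., 2023b).

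Woodworth and Srebro (2019) posed the tradeoff between queries and memory as an open problem, and singled out nearly linear memory as perhaps its most important case. Marsden et al. (2022) showed that the two resources cannot both be optimal. The table lists the resulting line of query lower bounds for $M$ bits of memory, without logarithmic factors.

| Work | Algorithms | Lower bound | At $M=\tilde O(d)$ |
|---|---|---|---|
| Marsden et al. (2022) | randomized | $d^{8/3}/M^{4/3}$ | $d^{4/3}$ |
| Blanchard et al. (2023a) | deterministic | $d^{5/3}/M^{1/3}$ | $d^{4/3}$ |
| Chen and Peng (2023) | randomized | $d^{4/3}/M^{1/6}$ | $d^{7/6}$ |
| Menart et al. (2026) | randomized | $d^2/\sqrt M$ | $d^{3/2}$ |
| Menart et al. (2026) | deterministic | $\min\{d^{8/5},d^{8/3}/M^{2/3}\}$ | $d^{8/5}$ |
| This paper | deterministic, or randomized with a finite query set | $d^4/M^2$ | $d^2$ |

Much stronger bounds are known for feasibility problems (Blanchard, 2024; Yu and Blanchard, 2026). In particular, Blanchard (2024) nests several hidden subspaces so that their costs multiply. However, the answers of a separation oracle need not be consistent with the values and subgradients of one convex function, so these bounds do not transfer to optimization.

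### 1.1 Our Contribution

We show that nearly linear memory rules out $d^{2-\Omega(1)}$ queries. For comparison, $\tilde O(d^2)$ function values suffice when memory is unlimited (Lee et al., 2018). In the worst case, the memory restriction therefore cancels the entire polynomial advantage of gradients over function values.

Our construction makes the costs of two hidden subspaces multiply inside a single convex function. The algorithm must find vectors near the kernel of a matrix $B$, which takes about $d$ products with $B$. Each such product is obscured by noise unless two queries differ by a vector near the kernel of another matrix $A$. Finding those vectors is expensive in turn.

The contributions are as follows.

- We prove that $\Omega(d^4/(M^2\log^{5/2}d))$ queries are needed when $d\le M\le d^{4/3}/\log d$. This improves the deterministic exponent for $M\le d^{6/5-\Omega(1)}$ and the randomized exponent for $M\le d^{4/3-\Omega(1)}$.
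- We construct a random matrix whose kernel has dimension at least $7d/8$, yet for which $\Theta(d/\log d)$ adaptive matrix-vector products find $k$ independent near-kernel vectors with probability only $2^{-\Omega(kd)}$.
- We construct noise that conceals a quadratic form from exact values and gradients, is fixed before the algorithm runs, and is compatible with convexity.

The result has three limits. It requires accuracy $d^{-\Omega(\log d)}$, a quasi-polynomial regime like that of Chen and Peng (2023), while the randomized bound of Menart et al. (2026) holds at polynomial accuracy. For randomized algorithms it assumes a finite query set, an assumption absent from the earlier bounds. Finally, it does not characterize the whole tradeoff.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The dimension $d$ exceeds a universal constant, and $o(1)$ refers to $d\to\infty$. The tangent plane of a differentiable function $f$ at $x'$ is the affine function $f(x')+\langle\nabla f(x'),\cdot-x'\rangle$. Its error at $x$ is
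$$R_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

**Memory-Constrained Algorithms.** We follow the model of Woodworth and Srebro (2019).

**Definition 2.1.** A deterministic *$M$-bit algorithm* keeps a string in $\{0,1\}^M$ between queries. Its query is an arbitrary function of this string and the time. Its next string is an arbitrary function of the current string, the time and the oracle's answer. Its last query is its output. In a randomized algorithm, all these functions may also depend on an unlimited random string. The algorithm has *query set* $Q$ if its query functions always take values in the fixed subset $Q$ of the unit ball.

The algorithm must work for every valid choice of subgradients. Throughout, $0\in Q$ and $|Q|\le2^b$ for some $b\ge d$.

A deterministic algorithm with $T$ queries automatically has a query set of size at most $T2^M+1$. So does a randomized algorithm that reads its query from its memory. A randomized algorithm also has a finite query set if it writes its queries with boundedly many bits in any fixed format.

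**Flat Sequences.** We measure progress toward a kernel as follows.

**Definition 2.2.** Let $S\succeq0$. Linearly independent vectors $z_1,\dots,z_k$ form a *$\tau$-flat sequence* for $S$ if, for every $i$,
$$z_i^\top Sz_i\le\tau\cdot\operatorname{dist}\big(z_i,\operatorname{span}(z_1,\dots,z_{i-1})\big)^2 .$$

Every subsequence of a $\tau$-flat sequence is $\tau$-flat.

### 2.1 Barriers and Nemirovski Functions

We use the framework of Marsden et al. (2022), in which the hard function is a maximum of two parts. A *barrier* confines useful queries to the vicinity of a hidden subspace. A function due to Nemirovski (1994) forces the algorithm to make many robustly independent useful queries.

An $M$-bit algorithm can remember only about $k=M/d$ useful directions, so it must pay again for each group of $k$. With the barrier of Marsden et al., the price is $\Omega(d)$ queries per group. We raise it to $\tilde\Omega(d^{3/2}/\sqrt k)$.

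### 2.2 Paper Organization

Section 3 constructs the barrier and explains each of its components. Section 3.1 states its guarantee. Section 4 derives the lower bound for optimization. All proofs are in the appendices.

## 3 A Masked Quadratic Barrier

**A Hidden Kernel.** The gradient of a quadratic form is a matrix-vector product, so we need a large kernel that is hard to find from such products. A single singular Wishart matrix does not suffice. Its nonzero eigenvalues are clustered, and a polynomial of low degree removes them. We instead add Wishart matrices at widely separated scales. Let
$$J=\lceil\log_2d\rceil,\qquad n=\Big\lfloor\frac d{8(J+1)}\Big\rfloor,\qquad\theta=d^{-30},\qquad\sigma=d^{-22}\theta^J .$$
Let $\mathcal D$ be the law of $\sum_{j=0}^J\theta^jX_j^\top X_j$, where the $X_j$ are independent $n\times d$ standard Gaussian matrices. This sum has rank at most $d/8$.

**Lemma 3.1.** *Let $S\sim\mathcal D$ and $1\le k\le n/20$. An algorithm with unlimited memory that makes at most $n/4$ adaptive queries $v\mapsto Sv$ outputs a $\sigma$-flat sequence of length $k$ for $S$ with probability at most $2^{-kd/60}$.*

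The proof shows that each scale conceals the smaller scales from about half of the queries. Because the probability is exponentially small in $kd$, we can take a union bound over all memory strings.

For the remaining components, set
$$P=\lceil b/\sigma\rceil .$$
Every fixed polynomial in $d$ is at most $\sqrt P$ for large $d$. We use this fact without further comment.

**Flattening the Smallest Scales.** Our noise will occupy a limited number of scales, but two points of $Q$ may be arbitrarily close. We therefore switch off the quadratic form gradually at very small distances from $Q$.

Let $H=P^{12}$, $\ell_j=2^{-jP}$ and $\ell=\ell_H$. Let $U_j$ be the set of reals within distance $\ell_j$ of
$$\{x_a\pm x_c:\ x\in Q,\ a,c\in[d]\}.$$
Define the continuously differentiable function $q$ by $q(0)=q'(0)=0$ and, almost everywhere,
$$q''(t)=\frac2H\,\#\{j\in[H]:t\notin U_j\}.$$
For a symmetric matrix $E$, let
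$$s_E(x)=\frac14\sum_{a,c}E_{ac}\big(q(x_a+x_c)-q(x_a-x_c)\big).$$
This function is linear in $E$. It would equal $x^\top Ex$ if $q(t)$ were $t^2$.

**Lemma 3.2.** *Let $\|E\|\le4d$, $x'\in Q$, $\|x\|\le1$ and $u=x-x'$. There is $\omega\in[0,1]$ such that*
$$|R_{s_E}(x,x')-\omega u^\top Eu|\le P^{-11}\|u\|^2,\qquad\|\nabla s_E(x)-\nabla s_E(x')-2\omega Eu\|\le P^{-11}\|u\| .$$
*Moreover, $|s_E(x)-x^\top Ex|\le P^{-11}$. If $\|u\|\le\ell/2$, then $s_E$ has the same tangent plane at $x$ and $x'$.*

**Multiscale Noise.** Fix a $C^2$ function $\chi_0:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[\frac1{3d^3},1-\frac1{3d^3}]$, with $|\chi_0'|=O(d^3)$ and $|\chi_0''|=O(d^6)$. For $u\in\mathbb R^{2d}$ let $\chi(u)=\prod_i\chi_0(u_i)$.

A *cell* is a cube $c+r[0,1]^{2d}$ that meets the ball of radius $P^{14}$ about the origin, where
$$r=2^s,\quad s\in\mathbb Z,\quad|s|\le2HP,\qquad c\in r\big(\mathbb Z^{2d}+jd^{-3}\mathbf 1\big),\quad j\in\{0,\dots,d^3-1\}.$$
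Each cell carries the $2d+1$ basis functions
$$y\mapsto r^2\chi(u)\quad\text{and}\quad y\mapsto r^2\chi(u)u_i\ \ (i\in[2d]),\qquad\text{where }u=(y-c)/r .$$
Given a coefficient vector $\alpha$, form the linear combination of all basis functions and subtract its tangent plane at $0$. Call the result $\Psi_\alpha$.

The next lemma says that Gaussian coefficients produce bounded curvature. It also says that a small change of coefficients can imitate any function of small curvature on a small set.

**Lemma 3.3.**

*(a) Fix a set $Y\subset\mathbb R^{2d}$ of at most $2^b+1$ points, and let $\alpha$ be standard Gaussian. With probability $1-o(1)$, all $y,y'\in Y$ satisfy*
$$|R_{\Psi_\alpha}(y,y')|\le P^8\|y-y'\|^2,\qquad\|\nabla\Psi_\alpha(y)\|\le dP^8\|y\| .$$

*(b) Let $Y\ni0$ consist of at most $d^2/4$ points of norm at most $P^{14}$. Let $(L_y)_{y\in Y}$ be affine functions with $L_0=0$ and*
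$$|L_y(y)-L_{y'}(y)|\le\|y-y'\|^2,\qquad\|\nabla L_y-\nabla L_{y'}\|\le\|y-y'\| .$$
*Suppose that $L_y=L_{y'}$ whenever $\|y-y'\|\le\ell/2$. Then there is $\beta$ with $\|\beta\|\le d^{10}$ such that $\Psi_\beta$ has tangent plane $L_y$ at every $y\in Y$.*

Part (b) is a finite extension statement in the style of Whitney (1934). Its proof uses diagonally shifted grids, as in Chan (1998).

**The Barrier.** Draw $A,B\sim\mathcal D$ and a standard Gaussian $\alpha$, all independently. Define
$$\varphi(x)=(P^{13}Ax,\ x),\qquad h(x)=s_B(x)+P^{-2}\Big(2\|\varphi(x)\|^2+P^{-8}\Psi_\alpha(\varphi(x))\Big).\tag{1}$$

To see the role of $A$, consider two queries with difference $u$. The change in gradient due to $B$ is proportional to $\|u\|$, while the change due to the noise is proportional to $\|\varphi(u)\|$. The noise dominates unless $Au$ is very small.

### 3.1 Query Analysis

For $d\le M\le d^{4/3}/\log d$, set
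$$k=\lceil200M/d\rceil,\qquad m=\lfloor n/16\rfloor,\qquad p=\big\lfloor\sqrt{n/(4k)}\big\rfloor .$$

**Theorem 3.4.** *Fix a deterministic $M$-bit algorithm with query set $Q$, and answer each query $x$ with $(h(x),\nabla h(x))$. With probability $1-o(1)$, no window of at most $pm$ consecutive queries among the first $d^2$ contains a $\sigma$-flat sequence of length $k$ for $B$.*

The proof applies Lemma 3.1 twice. Split a window into $p$ blocks of $m$ queries. Applied to $A$, the lemma shows that each pair of blocks uncovers fewer than $k$ directions in which the noise is weak. The window can then be simulated with $p^2k\le n/4$ products with $B$. Applied to $B$, the lemma shows that these products are too few.

## 4 Lower Bounds for Convex Optimization

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds for $d\ge C$. Let $d\le M\le d^{4/3}/\log d$, let $b\ge d$, and let $\epsilon\le b^{-28}d^{-C\log d}$. Consider a randomized $M$-bit algorithm that makes $T$ queries from a query set of size at most $2^b$. If it finds an $\epsilon$-optimal point of every $1$-Lipschitz convex function on the unit ball with probability at least $1/2$, then*
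$$T\ge\frac{c\,d^4}{M^2\log^{5/2}d}.$$

### 4.1 Forcing Many Flat Queries

We combine the barrier with a Nemirovski function and a version of the wall function of Bubeck et al. (2019). The wall lengthens the forced sequence to about $\sqrt d$ steps. This is also the factor by which the randomized bound of Menart et al. (2026) exceeds $d$ at linear memory. Our improvement comes from the barrier.

Let $\pi x$ denote the first $\lfloor d/4\rfloor$ coordinates of $x$, and set
$$\lambda=\sqrt{k/d}\,\log d,\qquad N=\Big\lfloor\frac1{64\lambda}\Big\rfloor,\qquad\delta=\frac1d,\qquad\gamma=\frac\delta{4N}\ge16\lambda\delta .$$
Draw uniformly random orthonormal vectors $v_1,\dots,v_N\in\mathbb R^{\lfloor d/4\rfloor}$, independently of $h$. For $0\le i\le N$ define
$$w_i(z)=\max\big\{\langle u,z\rangle:\ \|u\|\le1,\ |\langle u,v_j\rangle|\le\lambda\text{ for all }j\le i\big\},$$
$$F_i(x)=\max\Big\{\tfrac{\delta P^2}4h(x)-2\delta,\ \ w_i(\pi x)-2\delta,\ \ \max_{j\in[i]}\big(\langle v_j,\pi x\rangle-j\gamma\big)\Big\}.\tag{2}$$

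The oracle for $F_i$ returns its value and the gradient of the first piece that attains the maximum. For the wall $w_i$, it uses the maximizer $u$ of least norm. In Appendix C.2 we show that, with high probability, the oracle for $F_N$ agrees on $Q$ with a first-order oracle of a convex function.

**Lemma 4.2.** *Fix $h$ and a deterministic algorithm that makes at most $d^2$ queries to $F_N$. With probability $1-o(1)$ over $v_1,\dots,v_N$, the following holds. If some query has $F_N(x)<-\delta/4$, then there is a subsequence of queries $x^{(1)},\dots,x^{(N-1)}$ such that each $x^{(i)}$ satisfies $h(x^{(i)})<8P^{-2}$ and has distance at least $d^{-2}$ from the span of its (up to) $k$ immediate predecessors in the subsequence.*

Any $k$ consecutive members of this subsequence are $\sigma$-flat for $B$. By Theorem 3.4, each such group costs $pm$ queries, which gives Theorem 4.1.

### 4.2 Consequences for Nearly Linear Memory

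**Deterministic case.** If $T\le d^2$, the query set has size at most $d^22^M+1\le2^{d^2}$. Taking $b=d^2$ gives a bound in the original model of Woodworth and Srebro, with no further assumption.

**Corollary 4.3.** *There is a universal constant $C'$ such that, for $\epsilon\le d^{-C'\log d}$ and $d\le M\le d^{4/3}/\log d$, every deterministic $M$-bit algorithm for $\epsilon$-accurate Lipschitz convex minimization makes $\Omega(d^4/(M^2\log^{5/2}d))$ queries.*

For example, at $\epsilon=\exp(-\log^3d)$, a memory of $d\operatorname{polylog}(1/\epsilon)$ bits forces $d^2/\operatorname{polylog}(d)$ queries.

**Randomized case.** At this accuracy, Theorem 4.1 allows $b=\exp(\log^2d)$. The same bound therefore holds with unlimited free randomness, even if each query has a description of superpolynomial length.

## 5 Conclusion

We showed that convex optimization with nearly linear memory requires $\tilde\Omega(d^2)$ first-order queries at quasi-polynomially small accuracy. The main tool is a barrier in which one hidden kernel controls access to another, although the oracle reports exact values and subgradients of a fixed function.

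Two extensions would strengthen the theorem: polynomial accuracy, and randomized algorithms with unrestricted real queries. Our argument also does not decide whether polynomially many queries suffice with nearly linear memory. One visible loss is that we charge every pair of blocks in a window. If each block could be charged only once, the exponent would rise from $2$ to $5/2$.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

In this subsection only, $v_1,v_2,\dots$ denote matrix-vector queries. We may assume that the algorithm is deterministic and, by linearity, that its queries are orthonormal. Let $V_i=\operatorname{span}(v_1,\dots,v_i)$.

For $S\succeq0$ and a subspace $V$, the Schur complement $S/V$ is defined by
$$x^\top(S/V)x=\min_{u\in V}(x+u)^\top S(x+u).$$
It vanishes on $V$. If $S$ is positive definite on $V$ and the columns of $\mathbf V$ are a basis of $V$, then
$$S-S/V=S\mathbf V(\mathbf V^\top S\mathbf V)^{-1}\mathbf V^\top S.$$
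In particular, $S-S/V$ is determined by the action of $S$ on $V$.

**Queries to one Wishart matrix.** Let $W=X^\top X$, where $X$ is an $n\times d$ standard Gaussian matrix, and consider $t\le n/2$ adaptive queries to $W$. Put
$$y_i=(W/V_{i-1})v_i,\qquad a_i=\langle y_i,v_i\rangle .$$
Given the earlier answers, $y_i$ has the following density on $V_{i-1}^\perp$:
$$f_i(y)\propto a^{(n-d-1)/2}\exp\big(-\|y\|^2/(2a)\big),\qquad a=\langle y,v_i\rangle>0.\tag{3}$$

This follows from the conditioning argument of Braverman et al. (2020), which we recall. Reveal the action of $X$ on $V_{i-1}$ and of $X^\top$ on $XV_{i-1}$. Inductively, the remaining block $\tilde X:V_{i-1}^\perp\to(XV_{i-1})^\perp$ is standard Gaussian, and $W/V_{i-1}=\tilde X^\top\tilde X$. Hence $y_i=a_iv_i+\sqrt{a_i}\,\xi$, where $a_i\sim\chi^2_{n-i+1}$ and $\xi$ is an independent standard Gaussian on $V_i^\perp$. This is (3). Revealing $\tilde Xv_i$ and $\tilde X^\top\tilde Xv_i$ leaves the next block standard Gaussian.

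We also use the Cholesky identities
$$W-W/V_i=\sum_{j\le i}\frac{y_jy_j^\top}{a_j},\qquad\det\big(v_i^\top Wv_j\big)_{i,j\le t}=\prod_{i\le t}a_i .$$

**Regular transcripts.** Let $c_i=\max\{0,\lfloor\log_d(1/a_i)\rfloor\}$, so that $a_i>d^{-c_i-1}$. Call a transcript *regular* if
$$\sum_ic_i<k\qquad\text{and}\qquad\sum_i\|y_i\|^2/a_i\le d^3 .$$

For $\nu\ge2$ we have $\Pr(\chi^2_\nu\le x)\le x^{\nu/2}$. Thus $\Pr(c_i\ge l\mid\text{past})\le d^{-ln/4}$. There are at most $d^k$ ways to split $k$ among the indices, so the first condition fails with probability at most $d^{k-kn/4}$. The second sum is at most $\operatorname{tr}W\sim\chi^2_{nd}$, which exceeds $d^3$ with probability at most $e^{-d^3/8}$. Hence a transcript is irregular with probability at most $d^{-kn/5}$.

On a regular transcript, $\|W-W/V_i\|\le d^3$ for all $i$. In particular, $u^\top Wu\le d^3$ for unit vectors $u\in V_t$.

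Suppose that $V_t$ contains a $\tau$-flat sequence for $W$ of length $r$, with $\tau<1$. Complete it to a basis of $V_t$ by orthonormal vectors orthogonal to it. Hadamard's inequality gives
$$d^{-t-k}\le\prod_ia_i\le\tau^rd^{3t},$$
and therefore
$$r\le\frac{4t+k}{\log_d(1/\tau)}.\tag{4}$$

**A simulator.** Let $S=W+\theta S'$, where $S'\succeq0$ is fixed and $\|S'\|\le2d^3$. Given $S'$, a query to $S$ is a query to $W$. The $i$-th answer is
$$(S-W/V_{i-1})v_i+y_i,$$
and its first term is determined by $S'$ and the past. We imitate these answers with at most $t/2+2k$ queries to $S'$ and no access to $W$.

The simulator keeps a subspace $Z$, initially zero, on which it has queried $S'$. Let $\Pi$ be the projection onto $Z^\perp$, and put
$$E=\theta\,\Pi S'\Pi,\qquad\hat W=S-(\theta S'-E)=W+E .$$
The simulator knows the whole matrix $\theta S'-E$. Treating its previous answers as values of $S$, it therefore knows $\hat W$ on $V=V_{i-1}$. It also knows
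$$S-\hat W/V=(\theta S'-E)+(\hat W-\hat W/V).$$

Set $\tau=d^{-8}$. The simulator has two operations, during which $\Pi$, $E$ and $\hat W$ change with $Z$.

- *Clean.* While some $u\in V$ satisfies $u^\top\hat Wu<\tau\|\Pi u\|^2$, add such a $u$ to $Z$, using a fixed selection rule.
- *Refine.* Add to $Z$ the minimizer $\hat w$ of $w^\top\hat Ww$ over $v_i+V$, and then clean.

At query $i$, it draws an integer $l\ge0$ with probability $2^{-l-1}$. It cleans, refines $l$ times, and answers
$$(S-\hat W/V)v_i+y,\qquad y\sim f_i .$$
It stops if an operation is undefined or would exceed its query budget.

**Comparing the two laws.** Fix a regular true transcript and a matrix $W$ that produces it. Follow the simulator along this transcript, with the draws $l=c_i$.

We first check the budget. Since $W\preceq\hat W$, the vectors added by cleaning form a $\tau$-flat sequence for $W$. By (4) there are at most $t/2+k/8$ of them. There are fewer than $k$ refinements, so the budget is respected.

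We next bound the difference between the two answer laws. Put $\kappa=d^{-26}$, so that $0\preceq E\preceq\kappa\Pi$. After cleaning, $u^\top Wu\ge(\tau/2)\|\Pi u\|^2$ for all $u\in V$.

For a unit vector $x$, let $w(x)=x+u$ minimize the form $W$ over $x+V$. Then $u^\top Wu=x^\top(W-W/V)x\le d^3$, so
$$\|\Pi w(x)\|\le1+\sqrt{2d^3/\tau}\le d^6 .$$
The matrix $D=\hat W/V-W/V$ is positive semidefinite and satisfies $x^\top Dx\le\kappa\|\Pi w(x)\|^2$. Write $w=w(v_i)$, which does not depend on $Z$. Then
$$\|Dv_i\|\le\big(\|D\|\,v_i^\top Dv_i\big)^{1/2}\le\kappa d^6\|\Pi w\| .$$

Each refinement shrinks $\|\Pi w\|$. Indeed, $w-\hat w\in V$, and the two minimizing properties give
$$\tau\|\Pi(w-\hat w)\|^2\le(w-\hat w)^\top\hat W(w-\hat w)=w^\top\hat Ww-\hat w^\top\hat W\hat w\le\kappa\|\Pi w\|^2 .$$
Adding $\hat w$ to $Z$ thus multiplies $\operatorname{dist}(w,Z)$ by at most $\sqrt{\kappa/\tau}=d^{-9}$. After $c_i$ refinements,
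$$\|Dv_i\|\le d^{-14-9c_i}.$$

The simulator reproduces the true answer when $y=y_i+Dv_i$, which lies in $V^\perp$. Regularity and $a_i\le\|y_i\|$ give $\|y_i\|\le d^3$. On the segment from $y_i$ to $y_i+Dv_i$ we therefore have $a\ge d^{-c_i-1}/2$ and $\|y\|\le2d^3$. By (3), on this segment
$$\|\nabla\log f_i\|\le\frac{d+1}{2a}+\frac{\|y\|^2}{2a^2}+\frac{\|y\|}a\le d^{9+2c_i}.$$
Hence $f_i(y_i+Dv_i)\ge f_i(y_i)/2$.

Multiply these bounds over $i$ and include the probabilities of the draws. It follows that the simulator assigns to every set of regular transcripts at least $2^{-2t-k}$ times its true probability.

**Induction over scales.** Define
$$S_j=\sum_{i=j}^J\theta^{i-j}X_i^\top X_i,\qquad\sigma_j=d^{-22}\theta^{J-j},\qquad t_j=2^{-j}n/4+4k\le n/2 .$$
Let $e_j$ be the supremum, over algorithms with at most $t_j$ queries to $S_j$, of the probability of outputting a $\sigma_j$-flat sequence of length $k$ for $S_j$.

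For $j=J$, the algorithm makes at most $4k$ queries to one Wishart matrix. With at most $k$ more, its output lies in the query span. On a regular transcript, (4) bounds the length of a $\sigma_J$-flat sequence by $21k/22$. Thus $e_J\le d^{-kn/5}$.

For $j<J$ we have $S_j\succeq\theta S_{j+1}$, so a $\sigma_j$-flat sequence for $S_j$ is $\sigma_{j+1}$-flat for $S_{j+1}$. Also, $\|S_{j+1}\|\le2d^3$ except with probability $Je^{-d^3/8}$. Since $t_j/2+2k=t_{j+1}$, the simulator gives
$$e_j\le2^{2t_j+k}e_{j+1}+d^{-kn/6}.$$

Finally, $\sum_{j<J}(2t_j+k)\le n+9kJ\le2kn$, and $n\log_2d=(1/8-o(1))d$. Therefore
$$e_0\le(J+1)4^{kn}d^{-kn/6}\le d^{-kn/7}\le2^{-kd/60}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

The Lebesgue measure of $U_j$ is at most $4d^22^b\ell_j\le\ell_{j-1}/H$.

Fix $a$, $c$ and a sign. Let $I$ be the interval between $t'=x'_a\pm x'_c$ and $t=x_a\pm x_c$. Its length is at most $r=2\|u\|$. Set
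$$\omega=\frac1H\#\{j\in[H]:\ell_j<r\},$$
which does not depend on $a$, $c$ or the sign.

If $\ell_j\ge r$, then $I\subset U_j$. For the first $j$ with $\ell_j<r$, the set $I\cap U_j$ has measure at most $r$. For every later $j$, it has measure at most $\ell_{j-1}/H<r/H$. Consequently,
$$\int_I|q''-2\omega|\le\frac{4r}H=\frac{8\|u\|}H .$$
It follows that
$$|q'(t)-q'(t')-2\omega(t-t')|\le\frac{8\|u\|}H,\qquad|R_q(t,t')-\omega(t-t')^2|\le\frac{16\|u\|^2}H .$$
Summing over $a$, $c$ and the signs proves the first two claims, because $8\sum_{a,c}|E_{ac}|\le32d^3\le P$.

Since $q''=2$ outside $U_1$, we have $|q(t)-t^2|\le4/H$ for $|t|\le2$. This gives the third claim. If $\|u\|\le\ell/2$, then $q''=0$ on every interval $I$, which gives the last. $\blacksquare$

### A.3 Proof of Lemma 3.3

**Part (a).** Each basis function has Hessian norm $O(d^7)$. At most $O(HPd^4)$ of them have a nonzero value or gradient at any given point. Hence $R_{\Psi_\alpha}(y,y')$ is a centered Gaussian with standard deviation
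$$O\big(d^9\sqrt{HP}\big)\|y-y'\|^2\le P^7\|y-y'\|^2 .$$
Likewise, each coordinate of $\nabla\Psi_\alpha(y)=\nabla\Psi_\alpha(y)-\nabla\Psi_\alpha(0)$ has standard deviation at most $P^7\|y\|$.

A Gaussian exceeds $P$ standard deviations in absolute value with probability at most $2e^{-P^2/2}$. A union bound over at most $(2^b+1)^2(2d+1)$ variables proves the claim.

**Part (b).** Let $t=|Y|$. Start with singleton clusters, each represented by its own point. Repeatedly merge two clusters $C,C'$ at minimum distance, named so that $0\notin C'$. The union keeps the representative of $C$. To this merge associate the affine function
$$L=L_{\operatorname{rep}(C')}-L_{\operatorname{rep}(C)} .$$

The final representative is $0$. By telescoping, $L_y$ is the sum of these functions over the merges in which $y\in C'$. It therefore suffices to realize, for each merge, tangent plane $L$ on $C'$ and tangent plane $0$ on $Y\setminus C'$.

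Let $\rho$ be the distance between $C$ and $C'$. Merge distances are nondecreasing, so $C\cup C'$ has diameter at most $t\rho$. Also, $C'$ has distance at least $\rho$ from the rest of $Y$.

If $t\rho\le\ell/2$, then $L=0$ and there is nothing to do. Otherwise choose a power of two $r\in(\rho/(2d),\rho/d]$. It is an available scale, because $\ell^2\le r\le2P^{14}$.

Each coordinate of $y/r$ is within $1/(3d^3)$ of $\mathbb Z+jd^{-3}$ for at most one shift $j$. The points of $Y$ have $2dt<d^3$ coordinates in total. Hence there is a shift for which every point of $Y$ lies in the interior of the region where its cell's cutoff equals $1$. These cells have diameter less than $\rho$, so a cell that meets $C'$ contains no point of $Y\setminus C'$.

In each cell of this grid that meets $C'$, with corner $c$, take the coefficients $L(c)/r^2$ and $\nabla L/r$. They produce the required tangent planes. The hypotheses give
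$$\|\nabla L\|\le t\rho,\qquad|L(c)|\le t^2\rho^2+t\rho(t\rho+\rho)\le3t^2\rho^2 ,$$
so the coefficients of one cell have norm at most $14t^2d^2$.

There are at most $t$ cells per merge and fewer than $t$ merges. The total norm is thus at most $14t^4d^2\le d^{10}$. The resulting function has tangent plane $L_0=0$ at the origin, so it equals $\Psi_\beta$. $\blacksquare$

## B Proof of Theorem 3.4

**Typical matrices.** We use the following bound (Davidson and Szarek, 2001). For $r\le s$, the singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$.

Stack all Gaussian factors of $A$ and $B$ into $X=[X'\ X'']$, where $X'$ holds the first $\lfloor d/4\rfloor$ columns. The matrix $X$ has at most $d/4$ rows. Thus the event
$$\mathcal G=\big\{\|X\|\le2\sqrt d,\ \ \sigma_{\min}(X'')\ge\sqrt d/4\big\}$$
has probability $1-o(1)$. On $\mathcal G$ we have $\|A\|,\|B\|\le4d$, and every nonzero eigenvalue of $A$ is at least $\theta^J\ge\sigma$. In particular,
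$$u^\top Au\le\|Au\|^2/\sigma\qquad\text{for all }u.\tag{5}$$

A *state* is a time at most $2d^2$ together with a memory string. We may start the algorithm from any state, and we let it query $0$ after it halts. The first $m$ queries from a state form its *block*, and the first $pm$ form its *run*.

**Pairs of blocks.** Fix two states, $B$ and $\alpha$. By (1), an answer can be computed with two products with $A$: one for $\varphi(x)$ and one for the chain rule. Both blocks can therefore be generated with $4m\le n/4$ products.

Call the pair of states *bad* if some $k$ differences among the points of the two blocks and $0$ form a $\sigma$-flat sequence for $A$. Such a sequence can be guessed with probability at least $d^{-2k}$. By Lemma 3.1, the pair is bad with probability at most $d^{2k}2^{-kd/60}$.

Since $M\le kd/200$, the probability that any pair is bad is at most
$$(2d^22^M)^2d^{2k}2^{-kd/60}=o(1).\tag{6}$$

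**The exposed subspace.** Associate with each run a subspace $Z$, initially zero. When a query is made, and before it is answered, repeat the following step as long as possible. If some difference $u$ among $0$ and the queries so far satisfies $\|Au\|<\sigma\operatorname{dist}(u,Z)$, add the first such $u$ to $Z$. Afterwards, all these differences satisfy
$$\operatorname{dist}(u,Z)\le\|Au\|/\sigma\le P^{-12}\|\varphi(u)\| .\tag{7}$$

On $\mathcal G$, inequality (5) shows that the added vectors form a $\sigma$-flat sequence for $A$. Each of them belongs to one of the $p^2$ ordered pairs of blocks in the run. Hence, on $\mathcal G$, if no pair is bad, every run ends with
$$\dim Z\le p^2k\le n/4 .\tag{8}$$

**Simulating a run.** Fix a state and matrices $A,B$ of norm at most $4d$. Write the answer to the $j$-th query as
$$o_j=g_j(B)+N_j\alpha .$$
Here $g_j(B)$ is the value and gradient of $s_B+2P^{-2}\|\varphi\|^2$ at $x_j$, and $N_j\alpha$ is the value and gradient of $P^{-10}\Psi_\alpha\circ\varphi$ at $x_j$.

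Consider a simulator that knows $A$ and queries $B$ on each vector added to $Z$. At step $i$, let $\Pi$ be the projection onto $Z^\perp$ and let $E=\Pi B\Pi$. The simulator knows $B-E$. It samples $o_i$ from the conditional law, given the earlier answers, that would hold if the matrix were $B-E$.

We compare this with the true conditional law. Let $x,x'\in\{0,x_1,\dots,x_i\}$ and $\rho=\|\varphi(x)-\varphi(x')\|\ge\|x-x'\|$. Lemma 3.2 and (7) give
$$|R_{s_E}(x,x')|\le2P^{-11}\rho^2,\qquad\|\nabla s_E(x)-\nabla s_E(x')\|\le2P^{-11}\rho .$$
The two tangent planes coincide if $\rho\le\ell/2$, and the tangent plane at $0$ is zero.

Regard these planes as affine functions on $\mathbb R^{2d}$ that depend only on the last $d$ coordinates. Multiply them by $P^{11}/2$ and apply Lemma 3.3(b) at the points $\varphi(x)$. After rescaling, we obtain $\beta$ with $\|\beta\|\le2d^{10}/P\le1/d$ and
$$g_j(B)-g_j(B-E)=N_j\beta\qquad\text{for all }j\le i .\tag{9}$$

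Under the true law, the earlier answers condition $\alpha$ on an affine space $\alpha_0+K$, where $K=\bigcap_{j<i}\ker N_j$ and $\alpha_0\perp K$. Thus
$$o_i=g_i(B)+N_i(\alpha_0+\xi),$$
with $\xi$ standard Gaussian on $K$. By (9), the simulator conditions on $\alpha_0+\beta+K$. Its answer is therefore
$$g_i(B)+N_i(\alpha_0+\xi-\beta_K),$$
where $\beta_K$ is the projection of $\beta$ onto $K$.

The two conditional laws are images, under the same map, of unit-covariance Gaussians whose means differ by at most $1/d$. They are mutually absolutely continuous. Moreover, the likelihood ratio of the true law to the simulated law has second moment at most $e^{1/d^2}$ under the latter. Over at most $d^2$ steps, the second moment is at most $e$. By Cauchy–Schwarz, every event $\mathcal E$ about the run satisfies
$$\Pr(\mathcal E\mid A,B)\le\sqrt{e\,\Pr\nolimits_{\rm sim}(\mathcal E\mid A,B)} .\tag{10}$$

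**Conclusion.** Let $\mathcal E$ be the event that the run ends with $\dim Z\le n/4$ and contains a $\sigma$-flat sequence of length $k$ for $B$.

Stop the simulator if it needs more than $n/4$ products or if a conditional law is undefined. Otherwise let it output $k$ randomly chosen queries of the run. Since $A$ is independent of $B$, Lemma 3.1 gives
$$\Pr\nolimits_{\rm sim}(\mathcal E\cap\mathcal G)\le d^{2k}2^{-kd/60}.$$
Average (10) using Jensen's inequality and sum over states. The probability that $\mathcal G$ holds and $\mathcal E$ occurs for some state is at most
$$2d^22^M\big(e\,d^{2k}2^{-kd/60}\big)^{1/2}=o(1).$$

Together with (6) and (8), this shows that with probability $1-o(1)$ no run contains a $\sigma$-flat sequence of length $k$ for $B$. Every window in the theorem is contained in a run. $\blacksquare$

## C Proofs in Section 4

### C.1 Proof of Lemma 4.2

Consider an auxiliary execution with a counter $i$, initially $0$. On a query $x$, if $i<N$ and
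$$F_i(x)<-(i+\tfrac12)\gamma,$$
record $x^{(i)}=x$ and increase $i$ by one. In either case, answer with the oracle for $F_i$, using the current counter.

Write $z=\pi x$ and $z^{(i)}=\pi x^{(i)}$. Let $\Pi_i$ be the projection orthogonal to $v_1,\dots,v_i$. Note that $w_i(z)\ge\|\Pi_iz\|$.

**Concentration.** The execution up to the recording of $x^{(i)}$ depends only on $v_1,\dots,v_i$. Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/5$. Its inner product with a fixed unit vector exceeds $\log d/\sqrt d$ in absolute value with probability at most $2e^{-\log^2d/10}$. A union bound over polynomially many events gives the following with probability $1-o(1)$.

1. For each query answered with $F_i$ and each $j>i$, we have $|\langle v_j,z\rangle|\le\lambda\|\Pi_iz\|$. Also $|\langle v_j,u\rangle|\le\lambda$, where $u$ is the least-norm maximizer defining $w_i(z)$.
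2. Whenever $x^{(i-1)}$ is recorded, $|\langle v_i,y\rangle|\le\lambda\|\Pi_{i-1}y\|$ for all $y$ in the span of $\{z^{(l)}:\max(0,i-k)\le l<i\}$.

For the second property, apply the tail bound to an orthonormal basis of the projected span, which has dimension at most $k$. Assume both properties from now on.

**The auxiliary execution is the true one.** A recorded query has $F_i(x^{(i)})<0$. By (2),
$$h(x^{(i)})<8P^{-2},\qquad\|\Pi_iz^{(i)}\|<2\delta .\tag{11}$$
Property 2 then gives
$$F_{i+1}(x^{(i)})\ge-2\lambda\delta-(i+1)\gamma\ge-(i+\tfrac32)\gamma.$$
Thus every query answered with $F_i$, for $i<N$, satisfies
$$F_i(x)\ge-(i+\tfrac12)\gamma>-\delta/4 .\tag{12}$$

For such a query, property 1 shows that $w_N(z)=w_i(z)$, with the same least-norm maximizer. The linear pieces with $j>i$ are strictly below $F_i(x)$:

- If $\|\Pi_iz\|\ge3\delta$, then $F_i(x)\ge\|\Pi_iz\|/3>\lambda\|\Pi_iz\|$, which bounds those pieces.
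- Otherwise, those pieces are at most $3\lambda\delta-(i+1)\gamma<-(i+\frac12)\gamma$.

Hence the oracles for $F_i$ and $F_N$ give the same answer, and the two executions coincide. By (12), a query with $F_N(x)<-\delta/4$ implies that $x^{(0)},\dots,x^{(N-1)}$ have all been recorded.

**Independence.** Let $1\le i<N$ and $a=|\langle v_i,z^{(i)}\rangle|$. The recording condition gives $a>\gamma/2$. Take any $y$ in the span in property 2, and let $r=\|z^{(i)}-y\|$. By (11),
$$a\le\lambda\|\Pi_{i-1}y\|+r\le\lambda(a+2\delta+r)+r .$$
Since $\lambda\le1/4$ and $2\lambda\delta\le\gamma/8$, this gives $r\ge\gamma/8\ge d^{-2}$. The map $\pi$ is a contraction, so $x^{(i)}$ is at least this far from the span of its $k$ predecessors. Together with (11), this proves the lemma. $\blacksquare$

### C.2 Proof of Theorem 4.1

We may assume $T\le d^2$. Choose $C$ large enough that $\epsilon\le P^{-28}$. Run the algorithm with the oracle for $P^{-27}F_N$.

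**A point in both kernels.** On the event $\mathcal G$ of Appendix B, let
$$z^*=-\delta\sum_{j=1}^Nv_j,\qquad x^*=\big(z^*,\,-(X'')^{+}X'z^*\big),$$
where $(X'')^+$ is the pseudoinverse. Then $Xx^*=0$, so $Ax^*=Bx^*=0$. Also $\|x^*\|\le9\delta\sqrt N\le1$.

The set $\varphi(Q\cup\{x^*\})$ is independent of $\alpha$. Hence the bounds of Lemma 3.3(a) hold on this set with probability $1-o(1)$. Assume that they do.

**Convexity.** Let $x'\in Q$, $x\in Q\cup\{x^*\}$ and $u=x-x'$. Lemmas 3.2 and 3.3(a) give
$$R_h(x,x')\ge-P^{-11}\|u\|^2+P^{-2}\|\varphi(u)\|^2\ge0 .$$
Let $\tilde h$ be the maximum of the tangent planes of $h$ at the points of $Q$. Then $\tilde h$ is convex and $\tilde h(x^*)\le h(x^*)$. At each $x\in Q$, it has value $h(x)$ and subgradient $\nabla h(x)$.

Let $F$ be obtained from $F_N$ by replacing $h$ with $\tilde h$. It is convex, and on $Q$ the oracle for $F_N$ is a first-order oracle for $F$.

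**Lipschitz constant and optimal value.** Apply the same two lemmas with $x'=0$. For $x\in Q$ they give
$$\|\nabla h(x)\|\le8d+1+P^{-2}(4+d)(5dP^{13})^2 ,$$
so $F$ is $P^{27}$-Lipschitz. They also give
$$h(x)\ge x^\top Bx-P^{-2}\quad(x\in Q),\qquad h(x^*)\le4P^{-2}.\tag{13}$$

Since $w_N(z^*)\le\delta N\lambda\le\delta$, every piece of $F$ is at most $-\delta$ at $x^*$. An $\epsilon$-optimal point of the $1$-Lipschitz function $P^{-27}F$ therefore satisfies
$$F(x)\le-\delta+1/P<-\delta/4.$$

**Counting queries.** Given its random string and $v_1,\dots,v_N$, the algorithm is a deterministic $M$-bit algorithm that queries $(h,\nabla h)$, so Theorem 3.4 applies. Given its random string and $h$, Lemma 4.2 applies. With probability at least $1/2-o(1)$, both conclusions hold, the events above hold, and the algorithm succeeds. Fix such an outcome.

By (13), the queries from Lemma 4.2 satisfy
$$(x^{(i)})^\top Bx^{(i)}\le9P^{-2}\le\sigma d^{-4}.$$
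Hence any $k$ consecutive ones form a $\sigma$-flat sequence for $B$. By Theorem 3.4, each such group spans more than $pm$ queries.

There are $\lfloor(N-1)/k\rfloor$ groups occupying disjoint time intervals. This number tends to infinity because $M\le d^{4/3}/\log d$. We conclude that
$$T\ge\Big\lfloor\frac{N-1}k\Big\rfloor pm=\Omega\left(\frac{\sqrt d}{k^{3/2}\log d}\cdot\frac{n^{3/2}}{\sqrt k}\right)=\Omega\left(\frac{d^4}{M^2\log^{5/2}d}\right).\qquad\blacksquare$$
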